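# A Coin-Tossing Proof of the Fragment Weights of Syntactic Tree Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Pighin and Moschitti (2010) that the syntactic tree kernel with decay factor $\lambda$ assigns weight $\lambda^{s/2}$ to a fragment with $s$ productions. We grow a fragment by tossing coins whose odds are the values of the kernel recursion. The probability of each outcome telescopes, and the theorem follows by adding these probabilities. A single cancellation thus replaces the induction and the expansion of products used in earlier arguments. We also recover, in a sharper form, the bound on the norm lost when large fragments are discarded.

## 1 Introduction

The Syntactic Tree Kernel (STK) of Collins and Duffy (2001; 2002) compares two parse trees through the fragments that they share. It is computed by a recursion that never lists those fragments. To inspect a trained model, or to prune its features, one must therefore work out which weight the recursion gives to each of them.

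The answer was stated by Collins and Duffy, and proved by induction as Theorem 1 of (Pighin and Moschitti, 2010), henceforth PM. That theorem is the basis of PM's analysis of feature selection.

Here we provide: (i) a proof of the theorem, for all trees and all $\lambda\ge0$, whose only computation is one telescoping product; and (ii) a short derivation of its consequences for feature selection. No result of PM or of Collins and Duffy is assumed. The technique is borrowed from probabilistic proofs of counting formulas (Greene et al., 1979) and from the normalization of weighted grammars (Chi, 1999; Abney et al., 1999).

Section 2 defines the kernel and proves the theorem; Section 3 bounds the effect of discarding large fragments; Section 4 compares the proof with earlier ones; Section 5 concludes.

## 2 Fragment Weights in the STK Space

### 2.1 The Syntactic Tree Kernel

All trees are finite, rooted, ordered and labeled. A node is *internal* if it has a child. Its *production* consists of its label and the sequence of its children's labels. The *size* $s(f)$ of a tree $f$ is its number of internal nodes.

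A *fragment* is a tree $f$ with $s(f)\ge1$. Lay $f$ over another tree, with its root on a node $n$ and with $j$-th children on $j$-th children. We say that $f$ *occurs at* $n$ if every internal node of $f$ lies on a node with the same production. We set $I_f(n)=1$ in this case, and $I_f(n)=0$ otherwise.

Let $u=(n_1,n_2)$ be a pair of nodes taken from two trees $T_1$ and $T_2$. The pair *matches* if both nodes are internal and have the same production. Its *children* are then the pair of first children, the pair of second children, and so on. For a decay factor $\lambda\ge0$, STK is defined by

$$
\Delta(u)=\begin{cases}\displaystyle\lambda\prod_{v\text{ child of }u}\bigl(1+\Delta(v)\bigr)&\text{if }u\text{ matches},\\[2mm] 0&\text{otherwise},\end{cases}\tag{1}
$$

$$
TK(T_1,T_2)=\sum_{n_1\in T_1}\sum_{n_2\in T_2}\Delta(n_1,n_2).\tag{2}
$$

The customary rule that $\Delta=\lambda$ on matching pre-terminals is included in Eq. 1, since $\Delta$ vanishes on leaves. Note that $\Delta$ is never negative and that, for $\lambda>0$, it is positive exactly on the matching pairs.

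### 2.2 The Weight of a Fragment

**Theorem 1.** (PM, Theorem 1) *STK gives each fragment $f$ the weight $\lambda^{s(f)/2}$. That is, with $\chi_f(n)=\lambda^{s(f)/2}I_f(n)$, all nodes $n_1\in T_1$ and $n_2\in T_2$ satisfy*

$$
\Delta(n_1,n_2)=\sum_f\chi_f(n_1)\,\chi_f(n_2).
$$

Put differently, $\Delta(n_1,n_2)$ is the sum of $\lambda^{s(f)}$ over the *common* fragments, those that occur at both nodes.

*Proof.* Both sides vanish for $\lambda=0$, so let $\lambda>0$. Grow a random tree of pairs from the root $r=(n_1,n_2)$, tossing a new coin at each pair $u$ that is reached:

- with probability $\Delta(u)/(1+\Delta(u))$, *expand* $u$ by attaching all its children;
- with probability $1/(1+\Delta(u))$, leave $u$ as a leaf.

The process ends because $T_1$ is finite. The pairs that can be expanded are exactly the matching ones. Hence, reading off the labels, the runs that expand $r$ produce exactly the common fragments. Each such $f$ comes from one run, which expands the internal nodes of $f$ and stops at its leaves. The probability of this run is

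$$
\frac{\prod_{u\text{ expanded}}\Delta(u)}{\prod_{v\text{ reached}}\bigl(1+\Delta(v)\bigr)}=\frac{\lambda^{s(f)}}{1+\Delta(r)}.\tag{3}
$$

Indeed, by Eq. 1, each expanded pair contributes one $\lambda$ and cancels the denominators of its children, and every reached pair other than $r$ has exactly one parent.

The sum of Eq. 3 over the common fragments is the probability of expanding $r$, which is $\Delta(r)/(1+\Delta(r))$. Therefore $\sum_{f\text{ common}}\lambda^{s(f)}=\Delta(r)$. $\square$

For example, let both trees be (S (A a) (B b)), and let $r$ be the pair of their roots. The fragment (S (A a) B) is obtained by expanding S, expanding A and stopping at B. Eq. 3 reads

$$
\frac{\lambda(1+\lambda)^2}{1+\Delta(r)}\cdot\frac{\lambda}{1+\lambda}\cdot\frac{1}{1+\lambda}=\frac{\lambda^2}{1+\Delta(r)}.
$$

**Remark 1.** No other nonnegative fragment weights represent $\Delta$ on all trees. Otherwise, take a smallest $f$ on which the two weightings differ, and let $n_1=n_2$ be the root of $f$ itself. Every other fragment occurring there is smaller than $f$. The two sums for $\Delta(n_1,n_2)$ would then differ in exactly one term, which is impossible.

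### 2.3 From Weights to Feature Vectors

Given trees $T_1,\dots,T_\ell$ of positive size, let $t_{i,f}=\sum_{n\in T_i}I_f(n)$ count the occurrences of $f$ in $T_i$. Substituting Theorem 1 into Eq. 2 gives $TK(T_i,T_j)=\vec x_i\cdot\vec x_j$, where

$$
x_i^{(f)}=t_{i,f}\,\lambda^{s(f)/2}.\tag{4}
$$

A kernel machine with labels $y_i\in\{-1,+1\}$ and coefficients $\alpha_i\ge0$ has the gradient $\vec w=\sum_i\alpha_iy_i\vec x_i$. For the normalized kernel, each $\vec x_i$ is first divided by its norm, so that

$$
w^{(f)}=\sum_{i=1}^{\ell}\frac{\alpha_iy_i\,t_{i,f}\,\lambda^{s(f)/2}}{\sqrt{\sum_g t_{i,g}^2\,\lambda^{s(g)}}}.
$$

This is the quantity by which PM select fragments.

## 3 Discarding Large Fragments

PM justify feature selection with two lemmas. We derive both here, although neither is needed for Theorem 1. Write $\vec w=\vec w_{in}+\vec w_{out}$, where the two terms hold the retained and the discarded coordinates. The first lemma limits the damage to the margin. Its proof is the one given by PM.

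**Lemma 1.** *If $y(\vec w\cdot\vec x+b)\ge m$, where $y=\pm1$ and $\|\vec x\|\le R$, and if $\|\vec w_{out}\|\le\rho\|\vec w\|$, then $y(\vec w_{in}\cdot\vec x+b)\ge m-\rho R\|\vec w\|$.*

*Proof.* By the Cauchy–Schwarz inequality, $|\vec w_{out}\cdot\vec x|\le\rho R\|\vec w\|$. $\square$

For the second lemma we take $\vec w$, as PM do in their proof, to be the solution of a hard-margin Support Vector Machine (SVM), with geometric margin $\gamma=1/\|\vec w\|$. The optimality conditions (Cortes and Vapnik, 1995) state that $\sum_i\alpha_iy_i=0$, and that $y_i(\vec w\cdot\vec x_i+b)=1$ whenever $\alpha_i>0$. Multiplying the latter by $\alpha_i$ and summing gives $\sum_i\alpha_i=\|\vec w\|^2=1/\gamma^2$.

**Lemma 2.** *Let $\lambda>0$, and let $\vec w$ be the hard-margin SVM solution for the vectors in Eq. 4, where all the trees have size at most $\nu$. If the fragments of size greater than an integer $\eta$ are discarded, with $0\le\eta\le\nu$, then*

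$$
\|\vec w_{out}\|\le\sqrt{\frac{\lambda}{(\eta+1)!}}\;\cdot\;\frac{\nu}{\gamma^2}\sqrt{\frac{(\lambda\nu)^\eta-(\lambda\nu)^\nu}{1-\lambda\nu}}.
$$

*For $\lambda\nu=1$, the last fraction stands for $\nu-\eta$.*

*Proof.* An occurrence of a fragment of size $k$ in $T_i$ is determined by its $k$ internal nodes, which are also internal in $T_i$. Hence $\sum_{s(f)=k}t_{i,f}\le\binom{\nu}{k}\le\nu^k/k!$. Since also $t_{i,f}\le\nu$, Eq. 4 gives

$$
\|\vec x_{i,out}\|^2=\sum_{s(f)>\eta}t_{i,f}^2\,\lambda^{s(f)}\le\nu\sum_{k=\eta+1}^{\nu}\frac{(\lambda\nu)^k}{k!}\le\frac{\lambda\nu^2}{(\eta+1)!}\sum_{k=\eta}^{\nu-1}(\lambda\nu)^k.
$$

Now sum the geometric series and use $\|\vec w_{out}\|\le\sum_i\alpha_i\|\vec x_{i,out}\|$. $\square$

**Remark 2.** The bound in PM's Lemma 2 is the one above without its first factor, which is at most $1$ in the usual range $\lambda\le1$. For the normalized kernel, the first factor becomes $1/\sqrt{(\eta+1)!}$. This is because each tree contains a fragment of size $1$, so that $\|\vec x_i\|^2\ge\lambda$ before normalization.

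## 4 Previous Work

Collins and Duffy (2001; 2002) justify the recursion for $\lambda=1$ by counting: at each child, a common fragment either stops or continues with a common fragment of that child. They then state the effect of the decay factor. PM prove the weighted statement by induction on the depth of a fragment. They separate the children at which it continues from those at which it stops, and extract its contribution from the product in Eq. 1. Beck et al. (2015) refer to PM for the proof. Zanzotto and Dell'Arciprete (2012) treat a related vector-valued recursion by structural induction, with a lemma that decomposes the fragments at a node as a product over its children.

The shortest earlier route that we know is the argument of Collins and Duffy with the weights carried along. In full, it has four steps:

1. put the common fragments at a matching pair in bijection with tuples of optional common fragments at its children;
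2. express the size of a fragment through the sizes of the entries of its tuple;
3. factor the sum over tuples into a product of sums;
4. identify those sums with the values of $\Delta$ by induction.

That argument is already brief, so any further saving is modest. Ours consists in working with one whole fragment at a time. Once the outcomes of the process are recognized as the common fragments, only the cancellation in Eq. 3 remains. There are no sums over subfragments, no product of sums to expand, and no induction hypothesis. In their place we use the product and sum rules for a finite sequence of coin tosses, which hold whatever the biases of the coins are.

The ingredients of our proof are not new. Greene et al. (1979) prove the hook length formula by designing a random process and computing the probability of each outcome, and Sagan (2009) proves identities on trees in the same way. Our coins are those of a Boltzmann sampler (Duchon et al., 2004); see (Fredes and Marckert, 2021) for such samplers of subtrees. The cancellation is the one that turns a weighted context-free grammar into a probabilistic one (Chi, 1999; Abney et al., 1999; Smith and Johnson, 2007). In the work on samplers and grammars, the normalizing constants are defined as sums over structures, and the probabilities are derived from them. We proceed in the opposite direction: $\Delta$ is known only through its recursion, and the process shows that it is such a sum. We are not aware of an earlier proof of Theorem 1 along these lines.

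## 5 Conclusions

The value $\Delta(u)$ can be read as the odds of expanding the pair $u$. Under this reading, each common fragment $f$ is drawn with probability proportional to $\lambda^{s(f)}$, and the weight theorem says that these probabilities add up to that of the first expansion. The explicit feature vectors follow at once, and a count of subsets then bounds the part of the gradient carried by large fragments.
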